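# Sharp lower bounds on the pile-up probability of the joint Laplace likelihood estimator for a unit root moving average

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the MA(1) model $X_t=Z_t-\theta_0Z_{t-1}$ with iid noise and $\theta_0=1$, the Laplace likelihood, maximized over the scale and an initial value, can have a local maximum exactly at $\theta=1$. Breidt, Davis, Hsu and Rosenblatt found a positive limit for the probability of this pile-up when the noise has a fixed regular distribution with mean and median zero. We determine how much of the effect holds for every continuous noise distribution. As the sample size $n$ grows through even values, the infimum of the pile-up probability over all such distributions is asymptotic to $\sqrt{\pi/(2n)}$. A single distribution with logarithmic tails attains this asymptotic value. For a fixed continuous distribution with finite mean, the lower bound improves to $(1+o(1))\sqrt{6/(\pi n)}$, and this constant is also best possible. The main step is a sharp inequality for signed measures on the circle.

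## 1. Introduction

Consider observations $X_1,\dots,X_n$ from the first order moving average

$$X_t=Z_t-\theta_0Z_{t-1},\tag{1.1}$$

where the $Z_t$ are iid with distribution $F$. In the unit root case $\theta_0=1$, the Gaussian maximum likelihood estimator equals 1 with a probability that has a positive limit (see Anderson and Takemura [1] and Davis and Dunsmuir [3]). This is the pile-up effect.

Breidt, Davis, Hsu and Rosenblatt [2] asked whether the effect survives when a Laplace likelihood is used. They treated an unobserved initial value as a parameter and studied the local maximizer $\hat\theta_n^{(J)}$ of the resulting joint likelihood that is nearest to 1. Their noise has mean zero, median zero and a finite fourth moment, and their calculation uses a density that is positive at zero. Assuming convergence of certain one-sided derivatives, they obtained

$$P(\hat\theta_n^{(J)}=1)\to P(-1<Y<0),\tag{1.2}$$

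where $Y$ is a Brownian functional. The limit lies between 0.82 and 0.88 in their four examples, and they describe its positivity as independent of the choice of noise distribution. Davis and Song [5] subsequently developed functional limit theory for objective functions of this kind, and in [4] they carried the initial value method to Gaussian likelihoods of higher order.

These are results for a fixed distribution satisfying moment conditions. We know of no lower bound on the pile-up probability in (1.2) that is uniform in $F$. In this paper we find the best such bound asymptotically. For even $n$,

$$\inf_{F\text{ continuous}}P(\hat\theta_n^{(J)}=1)\sim\sqrt{\frac{\pi}{2n}}.\tag{1.3}$$

The same holds when $F$ is restricted by the hypotheses of [2]. If a continuous $F$ with finite mean is fixed before $n\to\infty$, the best constant rises from $\sqrt{\pi/2}\approx1.253$ to $\sqrt{6/\pi}\approx1.382$.

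Given the order statistics of the noise, pile-up is the event that a permutation statistic falls in an interval of length one. The statistic can have standard deviation of order $\sqrt n$, and it can be nearly confined to a lattice containing both endpoints of the interval. Weak convergence alone therefore cannot give (1.3). The problem resembles the reverse Littlewood–Offord problem of Erdős [6], for which Sárközy and Szemerédi found the sharp one-dimensional constant $\sqrt{2/\pi}$ (see Hollom, Portier and Souza [7]). That result concerns signed sums with coefficients bounded by one. The coefficients here can be much larger, and the constant comes from a geometric inequality.

Section 2 states the results and reduces them to a question about permutations. Section 3 proves the lower bounds. Section 4 constructs noise distributions that show they are sharp, and closes with some remarks.

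## 2. Main results

Throughout, $\theta_0=1$, $F$ is continuous, and $n$ is even, so that $Z_0,\dots,Z_n$ have a unique median. All limits are taken along even $n$.

By equation (2.2) of [2], maximizing the joint Laplace likelihood over the scale and the initial value leaves the following function to be minimized:

$$\ell_n(\theta)=\max(1,|\theta|)\,\min\Big\{\sum_{t=0}^n|z_t| : z_t-\theta z_{t-1}=X_t,\ 1\le t\le n\Big\}.\tag{2.1}$$

The pile-up probability of $\hat\theta_n^{(J)}$ is

$$p_n(F)=P(\theta=1\text{ is a local minimizer of }\ell_n).$$

Let $\mathcal F$ be the class of continuous distributions. Let $\mathcal F_0$ consist of those with a density, mean zero, median zero and finite fourth moment, which are the hypotheses stated in Theorem 2.1 of [2].

Write $M$ for the median of $Z_0,\dots,Z_n$, and put

$$D=\sum_{t=0}^n|Z_t-M|,\qquad r_t=(Z_t-M)/D.$$

Let $e_1,\dots,e_n$ be the nonzero $r_t$, listed by decreasing absolute value.

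**Theorem 2.1.** *As $n\to\infty$ through even values, the following hold.*

*(a) We have*
$$\lim\sqrt n\inf_{F\in\mathcal F}p_n(F)=\lim\sqrt n\inf_{F\in\mathcal F_0}p_n(F)=\sqrt{\pi/2}.$$

*(b) The distribution $F_*$ with density*
$$f_*(z)=\frac1{2(1+|z|)\{1+\log(1+|z|)\}^2}$$
*satisfies $\sqrt n\,p_n(F_*)\to\sqrt{\pi/2}$.*

*(c) There is an absolute constant $\varepsilon_0>0$ with the following property. If $F_n\in\mathcal F$ and $\sqrt n\,p_n(F_n)\to\sqrt{\pi/2}$, then under $F_n$ we have $P(|e_1|>\varepsilon_0)\to1$ and*
$$\Delta(e):=|e_3|+\Big|\sum_{j\ge3}e_j\Big|+\max(0,-e_1e_2)\to0\quad\text{in probability}.$$

Part (c) says that least favorable noise must produce either one outlier, or two outliers of the same sign, of size comparable to $D$. A fixed distribution with finite mean cannot do this.

**Theorem 2.2.** *If $F\in\mathcal F$ has finite mean, then along even $n$,*
$$\liminf\sqrt n\,p_n(F)\ge\sqrt{6/\pi}.$$
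*The constant cannot be increased, even on $\mathcal F_0$. For $\kappa>0$, the uniform distribution $F_\kappa$ on $[-1-\kappa,-1]\cup[1,1+\kappa]$ satisfies*
$$\limsup\sqrt n\,p_n(F_\kappa)\le(1+\kappa)\sqrt{6/\pi}.$$

The proofs start from an exact finite sample version of the derivative criterion used in [2].

**Lemma 2.3.** *Almost surely, the left and right derivatives of $\ell_n$ at 1 are $DY_n$ and $D(Y_n+1)$, where*
$$Y_n=\sum_{0\le j<t\le n}r_j\operatorname{sign}(r_t).$$

*Proof.* Let $Z_k=M$. For $\theta$ near 1, let $y(\theta)$ be the solution of the recursion in (2.1) with $y_k(\theta)=0$. It is smooth in $\theta$, and $y_t(1)=Dr_t$. The general solution is $z_t=y_t(\theta)+v\theta^{t-k}$.

At $v=0$ the convex function $v\mapsto\sum|z_t|$ has one-sided derivatives
$$\pm1+\sum_{t\ne k}\operatorname{sign}(r_t)\theta^{t-k}.$$
Since $\sum\operatorname{sign}(r_t)=0$, these have opposite signs when $\theta$ is near 1. Hence, near 1,
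$$\ell_n(\theta)=\max(1,\theta)\sum_t\operatorname{sign}(r_t)y_t(\theta).$$
Differentiating the recursion gives $y_t'(1)=y_0'(1)+D\sum_{j<t}r_j$. The last sum therefore has value $D$ and derivative $DY_n$ at 1. □

Call $e=(e_1,\dots,e_n)$ a *configuration* if half its entries are positive, half are negative, $|e_1|\ge\dots\ge|e_n|$ and $\sum|e_j|=1$. We write
$$w_j=|e_j|,\qquad s_j=\operatorname{sign}(e_j),\qquad m_n=\sum_je_j.$$
By exchangeability, given the configuration of the sample, its entries occur in uniformly random order. We generate that order from iid uniform variables $\tau_1,\tau_2,\dots$ on $(0,1)$. Thus, for fixed $e$,

$$Y_n=\sum_{j,t}e_js_t1_{\{\tau_j<\tau_t\}},\qquad Q_n:=2Y_n+1=\sum_{j,t}e_js_t\operatorname{sign}(\tau_t-\tau_j),\tag{2.2}$$

where we used $\sum_{j\ne t}e_js_t=-1$. Define $q_n(e)=P(|Q_n|<1)$ and $\bar q_n(e)=P(|Q_n|\le1)$. Lemma 2.3 gives

$$E_F\,q_n(e)\le p_n(F)\le E_F\,\bar q_n(e).\tag{2.3}$$

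We will also need $Q_n$ as a sum with random signs. Write $\tau_j=(1+\epsilon_ju_j)/2$, where the $\epsilon_j$ are fair signs, the $u_j$ are uniform on $(0,1)$, and all are independent. If $u_i<u_j$, then $\operatorname{sign}(\tau_j-\tau_i)=\epsilon_j$. Grouping (2.2) by unordered pairs gives

$$Q_n=\sum_j\epsilon_js_jc_j,\qquad c_j=\sum_is_i(w_i-w_j)1_{\{u_i<u_j\}}.\tag{2.4}$$

Given $u_j$, the variable $c_j$ is a sum of independent terms, with mean $m_nu_j$ and variance $u_j(1-u_j)\sum_i(w_i-w_j)^2$.

## 3. Lower bounds

### 3.1. Limits of configurations

Say that a sequence of configurations *converges* if $e_j\to a_j$ for each fixed $j$ and $m_n\to m$. Every sequence has a convergent subsequence, and $\sum|a_j|\le1$. Put $b=m-\sum a_j$ and define the random signed measure

$$\mu=\sum_{j\ge1}a_j\delta_{\tau_j}+b\,dx\quad\text{on }[0,1).$$

Limits of this form are familiar from Kallenberg's theory of exchangeable increments [8]. The total variation $\|\mu\|=\sum|a_j|+|b|$ is almost surely constant. Set

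$$G(x)=\mu[0,x),\qquad\sigma^2=\int_0^1G^2-\Big(\int_0^1G\Big)^2.$$

If $\|\mu\|>0$, then $\sigma>0$ almost surely.

**Proposition 3.1.** *For a convergent sequence of configurations with $\|\mu\|>0$,*
$$\liminf\sqrt n\,q_n(e)\ge\frac{\|\mu\|}{\sqrt{2\pi}}\,E\frac1\sigma.$$

*Proof.* We first prove a central limit theorem. We then turn it into a local bound by moving one small entry at a time, a discrete integration by parts in the spirit of Stein [10].

*Step 1.* Fix $\lambda\in(0,1/2)$. Let $l=\lfloor\lambda n\rfloor$, and let $L=\{n-l+1,\dots,n\}$ index the $l$ smallest weights. For a bounded function $\varphi$ with $\int_0^1\varphi=0$, put
$$\xi_n=n^{-1/2}\sum_{t\in L}s_t\varphi(\tau_t).$$
Let $\chi$ be a fixed $\pm1$-valued function of finitely many $\tau_j$. We claim that, for any uniformly bounded random variables $y^{(n)}$,

$$E\big[\chi\xi_n;\,Y_n\le y^{(n)}\big]\to-\frac\lambda{\sqrt{2\pi}}E\Big[\frac\chi\sigma\int_0^1G\varphi\Big].\tag{3.1}$$

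Use the Hoeffding decomposition
$$1_{\{x<y\}}=y+\tfrac12-x+\zeta(x,y),$$
in which $|\zeta|\le1/2$ and $\zeta$ integrates to zero in each variable. Fix $K$ large enough that $\chi$ depends only on $\tau_1,\dots,\tau_K$. Applying the decomposition to the terms of (2.2) with $j>K$, and using $\sum s_t=0$, we get
$$Y_n=\sum_ts_tG_{n,K}(\tau_t)-\frac12\sum_{j>K}w_j+R_{n,K},$$
where
$$G_{n,K}(x)=\sum_{j\le K}e_j1_{\{\tau_j<x\}}+x\sum_{j>K}e_j,\qquad R_{n,K}=\sum_{j>K}\sum_{t\ne j}e_js_t\zeta(\tau_j,\tau_t).$$
Terms of $R_{n,K}$ belonging to different unordered pairs are orthogonal, so
$$ER_{n,K}^2\le n\sum_{j>K}w_j^2\le n/K.$$
As $n\to\infty$, $G_{n,K}$ converges uniformly to a function $G_K$ with $\sup|G_K-G|\le\sum_{j>K}|a_j|$.

Given $\tau_1,\dots,\tau_K$, the vectors $s_t\big(G_{n,K}(\tau_t),\varphi(\tau_t)1_{\{t\in L\}}\big)$ with $t>K$ are independent and bounded. Their means sum to $O(K)$. Apply the Lindeberg theorem conditionally, and then let $K\to\infty$. This shows that $(\chi,Y_n/\sqrt n,\xi_n)$ converges in distribution to $(\chi,T,\xi)$, where, given all the $\tau_j$, the pair $(T,\xi)$ is centered Gaussian with
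$$\operatorname{var}T=\sigma^2,\qquad\operatorname{cov}(T,\xi)=\lambda\int_0^1G\varphi.$$
For such a pair, $E[\xi;T\le0]=-\operatorname{cov}(T,\xi)/(\sigma\sqrt{2\pi})$. Since $P(T=0)=0$ and $\xi_n$ is bounded in $L^2$, (3.1) follows.

*Step 2.* Fix an integer $k\ge2$ and $0<\eta<1/(2k)$, and take $\lambda=1/(4k^2)$. Let $I_i=[(i-1)/k,i/k)$, and let $U_i$ and $V_i$ be its first and last subintervals of length $\eta$. With $w_*=\max_{t\in L}w_t$, define for $1\le i<k$
$$d_i=lw_*+\sum_{j\notin L}w_j1_{\{\tau_j\in I_i\}},\qquad y_0=-1,\quad y_i=y_{i-1}+d_i.$$
The $y_i$ are bounded uniformly in $n$, since $w_*\le2/n$.

Let $B_n$ be the event that $I_k$ contains more than $kl$ of the points $\tau_j$ with $j\notin L$. By the law of large numbers, $P(B_n)\to1$. On $B_n$ these points have total weight greater than $klw_*$, so $\sum_{i<k}d_i<1$. Hence on $B_n$ the intervals $(y_{i-1},y_i]$ are disjoint subsets of the open interval $(-1,0)$, and

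$$q_n(e)\ge\sum_{i<k}P(B_n,\ y_{i-1}<Y_n\le y_i).\tag{3.2}$$

Moving $\tau_t$ across $\tau_j$ changes $Y_n$ by $\pm(w_j-w_t)$. For $t\in L$, this is at most $w_j$ in absolute value if $j\notin L$, and at most $w_*$ if $j\in L$. So moving such a $\tau_t$ within $I_i$ changes $Y_n$ by at most $d_i$.

Let $\chi_i$ be a sign as in Step 1. For large $n$, none of $\chi_i$, $B_n$, $y_{i-1}$, $y_i$ depends on the $\tau_t$ with $t\in L$. For $t\in L$, let $(A_t,A_t')$ be $(U_i,V_i)$ if $\chi_is_t=1$, and $(V_i,U_i)$ otherwise. Translating $\tau_t$ from $A_t$ to $A_t'$ preserves measure, so
$$P(B_n,\ \tau_t\in A_t,\ Y_n\le y_{i-1})\le P(B_n,\ \tau_t\in A_t',\ Y_n\le y_i).$$
Subtract $P(B_n,\tau_t\in A_t',Y_n\le y_{i-1})$ from both sides and sum over $t\in L$. With $\xi_n$ formed from $\varphi_i=1_{U_i}-1_{V_i}$, the result is
$$\sqrt n\,E[\chi_i\xi_n;\,B_n,\,Y_n\le y_{i-1}]\le E[N_i;\,B_n,\,y_{i-1}<Y_n\le y_i],$$
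where $N_i=\#\{t\in L:\tau_t\in A_t'\}$ is binomial with parameters $l$ and $\eta$. By Hoeffding's inequality, the right side is at most
$$(\lambda\eta n+n^{2/3})\,P(B_n,\ y_{i-1}<Y_n\le y_i)+o(1).$$
Dropping $B_n$ from the expectation on the left changes that expectation by $o(1)$. Hence (3.1) and (3.2) give

$$\liminf\sqrt n\,q_n(e)\ge\frac1{\sqrt{2\pi}}\sum_{i<k}E\Big[-\frac{\chi_i}{\eta\sigma}\int_0^1G\varphi_i\Big].\tag{3.3}$$

*Step 3.* Choose $\chi_i=-1$ if $\int G_K\varphi_i\ge0$ and $\chi_i=1$ otherwise, and let $K\to\infty$. Since $|\int G\varphi_i|\le\sigma\|\varphi_i\|_2$, dominated convergence replaces $-\chi_i\int G\varphi_i$ in (3.3) by $|\int G\varphi_i|$.

Almost surely, $\eta^{-1}|\int G\varphi_i|\to|\mu(I_i)|$ as $\eta\to0$, and $\sum_{i<k}|\mu(I_i)|\to\|\mu\|$ as $k\to\infty$. Two applications of Fatou's lemma finish the proof. □

Configurations with $\mu=0$ are far from least favorable.

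**Lemma 3.2.** *If $w_1\to0$ and $m_n\to0$, then $\sqrt n\,q_n(e)\to\infty$.*

*Proof.* Put $\rho^2=m_n^2+\sum_i(w_i-1/n)^2$, so that $\rho^2\le m_n^2+w_1\to0$. Also put
$$\rho_j^2=m_n^2+\sum_i(w_i-w_j)^2=\rho^2+n(w_j-1/n)^2.$$
Then $\sum\rho_j^2\le2n\rho^2$, and $\rho^2\le\rho_j^2\le3\rho^2$ for at least half of the indices. Conditioning on $u_j$ in (2.4) gives
$$\rho_j^2/6\le Ec_j^2\le\rho_j^2/3,\qquad Ec_j^4\le24\rho_j^4.$$
In particular $EQ_n^2=\sum Ec_j^2\le2n\rho^2/3$. If $n\rho^2\le1$, then $q_n(e)\ge1/3$. We may therefore assume $n\rho^2>1$.

By the Paley–Zygmund and Markov inequalities, there are absolute constants $\gamma,A>0$ such that $P(\gamma\rho\le|c_j|\le A\rho)\ge4\gamma$ for at least half of the indices. So with probability at least $\gamma$, at least $\gamma n$ coefficients lie in this range. Enlarge $A$ if necessary. Then with probability at least $\gamma/2$ there is a set $J$ of even size $k\ge\gamma n-1$ such that
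$$\gamma\rho\le|c_j|\le A\rho\quad(j\in J),\qquad\sum_{j=1}^nc_j^2\le An\rho^2.$$
Fix values of the $u_j$ for which this holds.

Order $J$ uniformly at random. Let $S_i$ be the sum $\sum\pm|c_j|$ in which the first $i$ members of $J$ have a plus sign, the rest of $J$ have a minus sign, and the other indices have independent fair signs, the same for every $i$. Then $Q_n$ has the law of $S_N$, where $N$ is an independent binomial variable with parameters $k$ and $1/2$.

The sequence $S_i$ increases by steps between $2\gamma\rho$ and $2A\rho$. At $i=k/2$ the signs on $J$ are centered and negatively correlated, so $ES_{k/2}^2\le An\rho^2$. Thus $|S_{k/2}|\le\sqrt{2An}\,\rho$ with probability at least $1/2$.

On that event, for large $n$, the sequence crosses all of $(-1,1)$ within $O(\sqrt n)$ steps of $k/2$, because $1<\sqrt n\rho$. At least $(A\rho)^{-1}-1$ of its terms lie in this interval, and each corresponding index $i$ has $P(N=i)\ge\gamma'/\sqrt n$ for an absolute $\gamma'>0$. Consequently
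$$\sqrt n\,q_n(e)\ge\tfrac14\gamma\gamma'\{(A\rho)^{-1}-1\}\to\infty.\qquad\square$$

### 3.2. An inequality for measures on the circle

It remains to minimize $\|\mu\|E\sigma^{-1}$. It turns out to be enough to average over rotations.

For a nonzero finite signed measure $\mu$ on $\mathbb R/\mathbb Z$, let $\sigma(r)^2$ be the variance of $\mu[r,r+x)$ when $x$ is uniform on $(0,1)$. Define
$$\Theta(\mu)=\int_0^1\frac{dr}{\sigma(r)}.$$

**Proposition 3.3.** *If $\mu\neq0$ has total mass $m$, then*

$$\Theta(\mu)\ge\frac4{|m|}\arctan\frac{|m|}{\|\mu\|}\ge\frac\pi{\|\mu\|},\tag{3.4}$$

*where the middle expression means $4/\|\mu\|$ if $m=0$. If $\Theta(\mu)=\pi/\|\mu\|$, then $\mu$ has constant sign and is supported on at most two points.*

*Proof.* If $m=0$, every arc has mass at most $\|\mu\|/2$ in absolute value. So $\mu[r,r+x)$ ranges over an interval of length at most $\|\mu\|/2$, and $\sigma(r)\le\|\mu\|/4$, as required.

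Otherwise we rescale so that $m=1$. The second inequality in (3.4) follows from concavity of the arctangent on $[0,1]$, and is strict unless $\|\mu\|=1$. For a point mass, $\Theta=\int_0^1\{x(1-x)\}^{-1/2}dx=\pi$. Assume from now on that $\mu$ is not a point mass.

*Step 1: an identity for triples of points.* Let $g$ be the periodic function of mean zero for which $\mu[r,r+x)=g(r+x)-g(r)+x$. Then

$$\sigma(r)^2=\int_0^1g^2+\frac1{12}+2\int_0^1(x-\tfrac12)g(r+x)\,dx.\tag{3.5}$$

Thus $\sigma$ is continuous. It is positive, because $\sigma(r)=0$ forces $\mu=\delta_r$.

Define the *angle* of an arc to be one half of the integral of $1/\sigma$ over it, and put $\omega=\Theta(\mu)/2$. Three points cut the circle into arcs with angles $\alpha_1,\alpha_2,\alpha_3\ge0$, whose sum is $\omega$. Coincident points give arcs of angle zero. We claim that

$$\iiint(\cos2\alpha_1+\cos2\alpha_2+\cos2\alpha_3)\,d\mu^3=\sin^2\omega.\tag{3.6}$$

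Suppose first that $\mu$ has a smooth density, which is $1+g'$. Differentiating (3.5) and integrating by parts gives $\sigma\sigma'=g$. Integrating (3.5) gives $\int\sigma^2=\int g^2+1/12$. Therefore

$$\int(g^2+\sigma^2)\,d\mu=\int g^2+\int\sigma^2-\int2\sigma\sigma'g=\frac1{12}.\tag{3.7}$$

Now define the plane curve
$$\Gamma(r)=\{g(r)-\mathrm i\sigma(r)\}\exp(\mathrm i\vartheta(r)),\qquad\vartheta(r)=\int_0^r\frac{dx}{\sigma(x)}.$$
From $\sigma\sigma'=g$ we get $\Gamma'=(1+g')\exp(\mathrm i\vartheta)$. Also $\Gamma(r+1)=\exp(2\mathrm i\omega)\Gamma(r)$. Computing $|\Gamma(r+1)-\Gamma(r)|^2$ from each of these facts yields
$$4\sin^2\omega\,\{g(r)^2+\sigma(r)^2\}=\int_r^{r+1}\!\!\int_r^{r+1}\cos\{\vartheta(x)-\vartheta(y)\}\,d\mu(x)\,d\mu(y).$$
Here $|\vartheta(x)-\vartheta(y)|$ is twice the angle of the arc between $x$ and $y$ that avoids $r$. Integrate against $d\mu(r)$, use (3.7), and symmetrize in the three points. This gives (3.6).

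For general $\mu$, convolve with a smooth approximate identity. The functions $g$ converge in $L^2$, so by (3.5) the functions $\sigma$ converge uniformly to a positive limit. Hence the integrands in (3.6) converge uniformly to a continuous function. The measures converge weakly with bounded total variation, so (3.6) passes to the limit.

*Step 2: separating pairs from triples.* When $\alpha_1+\alpha_2+\alpha_3=\omega$,
$$\sum_i\cos2\alpha_i-\sin^2\omega=3\cos^2\omega+2\cos\omega\sum_i\sin\alpha_i\sin(\omega-\alpha_i)+4\sin\omega\prod_i\sin\alpha_i.$$
To check this, expand $\cos2\alpha_i=\cos\{\omega-(\omega-2\alpha_i)\}$ and use
$$\cos(\omega-2\alpha)=\cos\omega+2\sin\alpha\sin(\omega-\alpha),\qquad\sum_i\sin(\omega-2\alpha_i)=\sin\omega+4\prod_i\sin\alpha_i.$$

Let $\Phi(x,y)$ be the product of the sines of the two angles cut off by $x$ and $y$. Let $\Psi(x,y,z)=\prod\sin\alpha_i$, and write $C=\cos\omega$. Since $\mu$ has mass one, (3.6) becomes

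$$3C^2+6C\iint\Phi\,d\mu^2+4\sin\omega\iiint\Psi\,d\mu^3=0.\tag{3.8}$$

*Step 3: the negative part of $\mu$.* If $\omega>\pi/2$, then $\Theta(\mu)>\pi$ and the first inequality in (3.4) is strict. Suppose $\omega\le\pi/2$. Then $\Psi\ge0$ and
$$0\le\Phi\le\sin^2(\omega/2)=(1-C)/2.$$
A third point $z$ splits one of the two angles cut off by $x$ and $y$, say $\alpha$, into $\alpha'+\alpha''$. We have
$$\sin\alpha'\sin\alpha''\le\sin^2(\alpha/2)\le\tfrac12\sin\alpha\tan(\omega/2).$$
Since $\sin\omega\tan(\omega/2)=1-C$, it follows that

$$4\sin\omega\,\Psi(x,y,z)\le2(1-C)\Phi(x,y).\tag{3.9}$$

Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition, with masses $m_+$ and $m_-=m_+-1$. Put $S=\iint\Phi\,d\mu_+^2+\iint\Phi\,d\mu_-^2\ge0$. The bound on $\Phi$ gives
$$\iint\Phi\,d\mu^2\ge S-m_+m_-(1-C).$$
The negative terms of the triple integral are three of type $(+,+,-)$ and one of type $(-,-,-)$. Apply (3.9) to each, with $x$ and $y$ of the same type. This gives
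$$4\sin\omega\iiint\Psi\,d\mu^3\ge-6m_-(1-C)S.$$
Substituting both bounds in (3.8), we obtain
$$0\ge3C\{C-2m_+m_-(1-C)\}+6S\{C-m_-(1-C)\}.$$
Since $m_+\ge1$, the right side would be positive if $C>2m_+m_-(1-C)$. Hence $C\le2m_+m_-(1-C)$, and
$$\cot^2\frac\omega2=1+\frac{2C}{1-C}\le1+4m_+m_-=\|\mu\|^2.$$
This is the first inequality in (3.4).

Finally, if $\Theta(\mu)=\pi/\|\mu\|$, then $\|\mu\|=1$. So $\mu\ge0$ and $C=0$, and (3.8) gives $\iiint\Psi\,d\mu^3=0$. The function $\Psi$ is continuous and is positive at distinct points, so the support has at most two points. □

### 3.3. Proofs of the lower bounds

The random measure of Section 3.1, viewed on the circle, has a rotation invariant law. Thus $E\sigma^{-1}=E\,\Theta(\mu)$. By Propositions 3.1 and 3.3 and Lemma 3.2, every convergent sequence of configurations satisfies

$$\liminf\sqrt n\,q_n(e)\ge\frac\pi{\sqrt{2\pi}}=\sqrt{\pi/2}.\tag{3.10}$$

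Applying this to convergent subsequences of nearly minimizing configurations gives

$$\liminf\sqrt n\inf_eq_n(e)\ge\sqrt{\pi/2}.\tag{3.11}$$

With (2.3), this proves the lower bounds in Theorem 2.1(a) and (b).

If $w_1\to0$, every subsequential limit has $\mu=b\,dx$ and $\sigma=|b|/\sqrt{12}$. Proposition 3.1, or Lemma 3.2 when $b=0$, then shows that

$$w_1\to0\quad\Longrightarrow\quad\liminf\sqrt n\,q_n(e)\ge\sqrt{6/\pi}.\tag{3.12}$$

Suppose $F$ has finite mean. Almost surely $\max_{t\le n}|Z_t-M|=o(n)$, while $D\ge\sum_{i=1}^{n/2}|Z_{2i}-Z_{2i-1}|$ grows linearly. So $w_1\to0$ almost surely. Fatou's lemma, (2.3) and (3.12) give the lower bound in Theorem 2.2.

For Theorem 2.1(c), fix $\varepsilon>0$. If a convergent sequence has $\Delta(e)\ge\varepsilon$, then its limit has $a_3\ne0$, or $b\ne0$, or $a_1a_2<0$. By the last assertion of Proposition 3.3, inequality (3.10) is then strict. Taking subsequences, (3.11) is strict when the infimum is restricted to $\{\Delta(e)\ge\varepsilon\}$.

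For some $\varepsilon_0>0$, it is also strict when the infimum is restricted to $\{w_1\le\varepsilon_0\}$. Otherwise a diagonal sequence would contradict (3.12). By (2.3) and (3.11), both sets must have probability tending to zero whenever $\sqrt n\,p_n(F_n)\to\sqrt{\pi/2}$. □

## 4. Least favorable noise

### 4.1. Very heavy tails

**Lemma 4.1.** *Uniformly over configurations with $w_2\le n^{-2}w_1$ and $w_3\le n^{-2}w_2$,*
$$\bar q_n(e)\le\sqrt{\pi/(2n)}+O(1/n).$$

*Proof.* Write $n=2h$. The signs $s_j$, read in the order of the $\tau_j$, form a simple random walk bridge. Let $H_j$ be the squared height just after the step labeled $j$, minus the squared height just before it. Then $H_j$ is odd, $|H_j|<n$, and (2.2) gives $Q_n=-\sum w_jH_j$.

If $|Q_n|\le1$, then
$$\sum_jw_j\{\operatorname{sign}(H_1)H_j-1\}\le0.$$
Each factor in braces is an even integer that is at least $-n$. If $|H_1|\ge3$, we would get $2w_1\le n^2w_2$, which is false. So $|H_1|=1$. In the same way $H_1H_2\ge3$ would give $2w_2\le n^2w_3$. Hence
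$$\bar q_n(e)\le P(|H_1|=1,\ H_1H_2\le1).$$

Let $\nu$ be the number of excursions of the bridge from zero. The numbers $v_i=4^{-i}\binom{2i}i$ have generating function $(1-x)^{-1/2}$, so
$$E\nu=\sum_{i=1}^h\frac{v_iv_{h-i}}{v_h}=\frac1{v_h}-1,\qquad E\nu^2\le2\sum_{0\le i\le j\le h}\frac{v_iv_{j-i}v_{h-j}}{v_h}=2(n+1).$$
Each excursion contains exactly one up step and one down step with $|H|=1$. Given the path, the labels of each sign are assigned uniformly among the $h$ steps of that sign. Therefore
$$P(|H_1|=1)=\frac{E\nu}h=\sqrt{\frac{2\pi}n}+O(1/n),\qquad P(|H_1|=|H_2|=1)\le\frac{E\nu^2}{h(h-1)}=O(1/n).$$
Also, the probability that $|H_1|=1$ and that labels 1 and 2 lie in the same excursion is at most $1/(h-1)$.

When they lie in different excursions, reverse the order of the steps in the excursion containing label 1. This involution changes the sign of $H_1$ and leaves $H_2$ unchanged. So exactly half of these orderings with $|H_1|=1$ have $H_1H_2<0$. Altogether $\bar q_n(e)\le\frac12P(|H_1|=1)+O(1/n)$. □

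We now complete the proof of Theorem 2.1. Under $F_*$, the variables $V_t=\{1+\log(1+|Z_t|)\}^{-1}$ are uniform on $(0,1)$. Let $V_{(i)}$ be their increasing order statistics, and let $A_1>A_2>A_3$ be the three largest values of $1+|Z_t|$.

For $i=1,2$, the inequality $A_i<n^3A_{i+1}$ implies
$$V_{(i)}/V_{(i+1)}>1-3V_{(i+1)}\log n.$$
The ratio on the left is independent of $V_{(i+1)}$ and has density at most 2. Since $EV_{(i+1)}=O(1/n)$, this event has probability $O(n^{-1}\log n)$.

For $n\ge4$ we have $|M|\le A_3-1$. So the deviation $|Z_t-M|$ corresponding to $A_i$ lies between $A_i-A_3$ and $2A_i$ for $i=1,2$, and all other deviations are at most $2A_3$. Outside the two exceptional events, both $w_1/w_2$ and $w_2/w_3$ are therefore at least $(n^3-1)/2\ge n^2$. Lemma 4.1 and (2.3) give
$$p_n(F_*)\le\sqrt{\pi/(2n)}+O(n^{-1}\log n),$$
which proves (b).

For (a), condition $F_*$ on $[-T,T]$. The resulting distribution belongs to $\mathcal F_0$, and its pile-up probability differs from $p_n(F_*)$ by at most $(n+1)P(|Z_0|>T)$. Letting $T\to\infty$ with $n$ fixed shows that $\inf_{\mathcal F_0}p_n\le p_n(F_*)$. □

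### 4.2. Bounded noise

**Lemma 4.2.** *If $w_1=O(1/n)$ and $m_n\to m\ne0$, then $\limsup\sqrt n\,\bar q_n(e)\le\sqrt{6/\pi}\,/|m|$.*

*Proof.* Use (2.4). By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold outside an event of probability $o(n^{-1/2})$: we have $\max_j|c_j-m_nu_j|\le n^{-1/4}$, and the empirical distribution function of the $u_j$ is uniformly within $n^{-1/4}$ of the uniform one. It suffices to prove the bound conditionally, along an arbitrary sequence of values of $(u_j)$ with these two properties.

Along such a sequence,
$$\frac1n\sum_j\frac{\sin^2(tc_j)}{t^2}\to\int_0^1\frac{\sin^2(tmx)}{t^2}\,dx$$
uniformly on compact sets of $t$, with both sides defined at zero by continuity. The limit is continuous and positive. So on each compact set, $|\prod_j\cos(tc_j)|\le\exp(-\gamma nt^2)$ for some $\gamma>0$ and all large $n$. Moreover $\prod_j\cos(tc_j/\sqrt n)\to\exp(-m^2t^2/6)$ for each $t$.

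For each $\varepsilon>0$ there is a continuous integrable function $\psi\ge1_{[-1,1]}$ with $\int\psi\le2+\varepsilon$ whose Fourier transform $\hat\psi$ has compact support (Selberg's majorant; see Vaaler [11]). Fourier inversion and dominated convergence give
$$\sqrt n\,E[\psi(Q_n)\mid u]=\frac1{2\pi}\int\hat\psi(t/\sqrt n)\prod_j\cos(tc_j/\sqrt n)\,dt\to\frac1{|m|}\sqrt{\frac3{2\pi}}\int\psi.$$
Now let $\varepsilon\to0$. □

Under $F_\kappa$ we always have $|M|\ge1$ and $D\le\sum|Z_t|\le(n+1)(1+\kappa)$. Fix $\varepsilon\in(0,1)$. Outside an event of probability $O(1/n)$, the sample mean is at most $\varepsilon$ in absolute value, and then
$$D\ge\Big|\sum_t(Z_t-M)\Big|\ge(n+1)(1-\varepsilon).$$
In that case $w_1=O(1/n)$ and $|m_n|\ge(1-\varepsilon)/(1+\kappa)$. By taking subsequences, Lemma 4.2 applies uniformly to these configurations. Hence (2.3) gives
$$\limsup\sqrt n\,p_n(F_\kappa)\le\frac{1+\kappa}{1-\varepsilon}\sqrt{6/\pi}.$$
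Letting $\varepsilon\to0$ completes the proof of Theorem 2.2. □

### 4.3. Remarks

**Remark 1.** The bound (3.11) holds for each configuration separately. The lower bound in Theorem 2.1(a) is therefore valid for all exchangeable noise without ties.

**Remark 2.** Reversing the order of a configuration changes the sign of $Q_n$, and an adjacent transposition changes $Q_n$ by less than 2. Some ordering must therefore have $|Q_n|<1$, so $q_n(e)\ge1/n!$. With (3.11), this gives an absolute constant $c>0$ such that $p_n(F)\ge c/\sqrt n$ for every even $n\ge2$ and every continuous $F$.

**Remark 3.** The truncations of $F_*$ are symmetric and bounded, and their densities are continuous and positive at zero. So the positivity of the limit in (1.2) is not uniform even over such distributions. The distribution $F_\kappa$ satisfies the stated hypotheses of [2], but its density vanishes near zero. It shows that positivity of the limit requires some further condition, such as the positive density at zero that is implicit in the formula for $Y$.

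**Remark 4.** A global maximum of the joint likelihood at 1 is also a local one, so the upper bounds of this section apply to the global maximizer as well. The lower bounds are proved only for the local maximizer. We have not treated odd $n$, for which the optimal initial value at $\theta=1$ is not unique.

## References

[1] Anderson, T. W. and Takemura, A. (1986). Why do noninvertible estimated moving averages occur? *J. Time Ser. Anal.* **7** 235–254.

[2] Breidt, F. J., Davis, R. A., Hsu, N.-J. and Rosenblatt, M. (2006). Pile-up probabilities for the Laplace likelihood estimator of a non-invertible first order moving average. In *Time Series and Related Topics*. IMS Lecture Notes Monogr. Ser. **52** 1–19. arXiv:math/0702762.

[3] Davis, R. A. and Dunsmuir, W. T. M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* **12** 1–29.

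[4] Davis, R. A. and Song, L. (2011). Unit roots in moving averages beyond first order. *Ann. Statist.* **39** 3062–3091.

[5] Davis, R. A. and Song, L. (2012). Functional convergence of stochastic integrals with application to statistical inference. *Stochastic Process. Appl.* **122** 725–757.

[6] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

[7] Hollom, L., Portier, J. and Souza, V. (2025). Double-jump phase transition for the reverse Littlewood–Offord problem. arXiv:2503.24202.

[8] Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete* **27** 23–36.

[9] Sachs, H. (1960). Ungleichungen für Umfang, Flächeninhalt und Trägheitsmoment konvexer Kurven. *Acta Math. Acad. Sci. Hungar.* **11** 103–115. (Related to Proposition 3.3: for positive $\mu$, (3.7) is a moment of inertia of the curve $\Gamma$, and this paper bounds such moments for closed convex curves.)

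[10] Stein, C. (1986). *Approximate Computation of Expectations*. IMS Lecture Notes Monogr. Ser. **7**.

[11] Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc. (N.S.)* **12** 183–216.
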